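\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\by}{\mathbf{y}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\xr}{x_{\mathrm{ref}}}
\newcommand{\nb}{n_{\mathrm b}}
\newcommand{\nep}{n_{\mathrm e}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Closed-Loop Online Optimization with Unknown Stable Latent Dynamics:\\
Polynomial-Time Regret with and without Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networked agents that repeatedly choose a common decision to
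minimize a smooth, strongly convex cost whose latent parameters follow unknown
stable linear Gaussian dynamics. Noisy gradients are available only at the
decisions actually played, so the measurement matrices depend on past data.
The agents can compute exact network sums, and regret is measured against the
decision that knowledge of the dynamics would give from the same measurements.
Let $p$ bound the problem size and let the horizon $T\ge p$ be polynomial in
$p$. Without any excitation or observability condition, we give a
polynomial-time algorithm with regret $\exp(O(\sqrt{\log p\log T}))$. If sparse
noisy parity is hard, no polynomial-time algorithm for a single agent improves
on this rate beyond the constant in the exponent, although unlimited
computation gives regret $\mathrm{poly}(p,\log T)$. In contrast, when every
agent has a twin with the same features and noise statistics, least squares on
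the disagreement between twins attains regret $\mathrm{poly}(p,\log T)$ in
polynomial time, with no exploration.
\end{abstract}

\section{Introduction}

An optimizer that can forecast the drift of its cost need not lag behind the
minimizer. When the drift comes from a latent linear system with unknown
dynamics, the forecast has to be learned from gradients. \citet{TR26} study this
problem for a network whose agents share the dynamics. They collect gradients
at exploration points fixed in advance, and bound the identification error by a
term that decreases with the number of agents plus a bias that does not vanish.
In operation, however, a gradient can often be measured only at the decision
that is implemented. The measurement matrix then depends on earlier
measurements, and sample moments no longer estimate the covariances of the
model. We ask how closely the agents can match a model-aware optimizer in this
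closed loop, and what cooperation contributes.

We answer both questions for stable Gaussian dynamics and smooth, strongly
convex costs, assuming that exact network sums can be computed. The benchmark
knows the model and sees the same measurements as the agents.
Table~\ref{tab:main} summarizes the results. Two agents are \emph{twins} if they
have the same feature map and process-noise covariance. Their latent parameters
are independent, and the known parts of their costs may differ.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Network & Computation & Worst-case regret & Result\\
\midrule
every agent has a twin & polynomial & $p^{O(1)}$ & Theorem~\ref{thm:twin}\\
arbitrary & polynomial & $p^{O(\sqrt\alpha)}$ & Theorem~\ref{thm:replay}\\
one agent & polynomial & $p^{\Omega(\sqrt\alpha)}$, if sparse noisy parity is hard & Theorem~\ref{thm:hard}\\
arbitrary & unlimited & $p^{O(1)}$ & Proposition~\ref{prop:stat}\\
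\bottomrule
\end{tabular}
\caption{Regret at horizon $T=p^\alpha$ for a large fixed $\alpha$, as
$p\to\infty$. The latent dimension $p$ bounds all other problem parameters. The
hidden constants do not depend on $\alpha$.}
\label{tab:main}
\end{table}

Under the hardness hypothesis, a second agent therefore lowers the exponent of
the regret that is attainable in polynomial time. The reason is that the optimal
common decision depends on the measurements of twins only through their mean.
Their difference is taken with the same measurement matrices but is not fed
back. It is thus open-loop data about exactly the covariances that the closed
loop needs. A single agent can obtain such data only by playing suboptimal
decisions.

\paragraph{Related work.}
The closest work is \citet{TR26}, together with the single-agent results of
\citet{TAP25} and \citet{TPR26}. These papers forecast after a finite
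data-collection phase, whereas here the measurements continue but are tied to
the decisions. \citet{CZ24} use a known stochastic model of the drift.
Logarithmic regret is classical for self-tuning regulators \citep{LW87,Guo95},
and polylogarithmic regret is known for learning a Kalman predictor with a
constant measurement matrix \citep{TP20,GLSZZ20}. Those results regress on past
outputs with constant coefficients, which is not possible when the predictor
depends on past decisions. For action-dependent observations, \citet{SJSAFD26}
survey identification and control results. \citet{HCAO26} obtain
$\tilde O(\sqrt T)$ regret for bandits with latent dynamics, with a different
model and benchmark and a maximization oracle. We know of no earlier regret
bound or hardness result for the closed-loop problem studied here.

Several of our tools are borrowed. \citet{GSMNO21} split a team of identical
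systems into a mean and deviations in order to learn a controller.
\citet{HLM15} linearize a matrix inverse by a truncated Neumann series.
Exploring only when a regression is uncertain follows \citet{SL07}. The
conversion of noisy bits into Gaussian samples follows \citet{MW15} and
\citet{BBH18}. Our contributions are the use of disagreement to remove feedback,
the balance between exploration and polynomial degree that gives
Theorem~\ref{thm:replay}, and a hard instance that withstands a learner who
chooses its own measurements.

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for
the Frobenius norm, and $[S]_+$ for the positive semidefinite part of a
symmetric matrix. Matrices are treated as vectors when they are regression
parameters or responses.

\section{Problem setup}\label{sec:problem}

In rounds $t=1,\dots,T$, with $T\ge3$, a network of $m$ agents chooses a common
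decision $x(t)$ in a compact convex set $\mc X\subset\R^n$ and pays
$F_t(x(t),\theta(t))$, where
\begin{equation}\label{eq:prob}
F_t(x,\theta):=\frac1m\sum_{i=1}^m\big(f^0_{i,t}(x)+g_i(x)^\T\theta_i\big).
\end{equation}
The functions $f^0_{i,t}$ and $g_i$ are fixed in advance and known to agent $i$.
The latent parameters $\theta_i(t)\in\R^p$ are stationary, with covariances
$\Sigma_i$, and obey
\begin{equation}\label{eq:dyn}
\theta_i(t+1)=A\theta_i(t)+w_i(t),\qquad w_i(t)\sim\mc N(0,Q_i),
\end{equation}
with $A$ and $Q_i$ unknown. After $x(t)$ is played, agent $i$ measures its
gradient there. Subtracting the known part leaves
\begin{equation}\label{eq:meas}
y_i(t)=C_{i,t}\theta_i(t)+v_i(t),\qquad C_{i,t}:=C_i(x(t)),\qquad v_i(t)\sim\mc N(0,I_n),
\end{equation}
where $C_i:=\partial g_i^\T/\partial x$. All noises are independent. No other
gradients are available.

\paragraph{Regret:}
Let $\mc F_t$ be generated by all measurements up to round $t$ and the internal
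randomness of the algorithm. Put $\theta^\circ(t):=\E[\theta(t)\mid\mc F_{t-1}]$,
and let $x^\circ(t)$ minimize $F_t(\cdot,\theta^\circ(t))$ over $\mc X$. As $F_t$
is affine in $\theta$, this is the best decision for round $t$ given the model
and the data. We define
\begin{equation}\label{eq:regret}
\mc R_T:=\E\sum_{t=1}^T\big(F_t(x(t),\theta(t))-F_t(x^\circ(t),\theta(t))\big)=\E\sum_{t=1}^T\reg_t,
\end{equation}
where $\reg_t:=F_t(x(t),\theta^\circ(t))-F_t(x^\circ(t),\theta^\circ(t))\ge0$.
The benchmark does not plan its future measurements.

The agents know $T$ and an integer $K\ge2$ for which the following assumptions
hold. We write $\ell:=\log(mnpKT)$ and $\Lambda:=mnpK\lceil\log T\rceil$.
\begin{itemize}
\item[(A1)] $\mc X$ has diameter at most $K$. On $\mc X$, the maps
$\nabla f^0_{i,t}$ and $C_i$ are bounded by $K$ and are $K$-Lipschitz.
\item[(A2)] $\norm{A^j}\le K(1-1/K)^j$ for all $j\ge0$, and $\norm{\Sigma_i}\le K$.
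\item[(A3)] $F_t(\cdot,\theta)$ is $1/K$-strongly convex on $\mc X$ for all
$\theta\in\Theta:=\{\theta:\norm\theta_\infty\le4\sqrt{K\ell}\}$.
\item[(A4)] The graph is connected, and a round is long enough to compute
polynomially many exact sums over it, for example along a spanning tree.
\end{itemize}

Assumption (A3) asks for convexity only on a set that contains the Gaussian
parameters with high probability. We assume no excitation, observability,
controllability or invertibility, so $A$ need not be identifiable. An algorithm
is \emph{efficient} if its expected running time is polynomial in $mnpKT$, given
routines for $\nabla f^0_{i,t}$, $C_i$ and projection onto $\mc X$. We count
arithmetic operations and ignore rounding.

\section{Closed-loop identification and tracking}\label{sec:alg}

Both algorithms have three steps: a formula that turns autocovariances into a
forecast, a learning rule, and a network optimization. They differ in the
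learning rule. Step~2a requires twins, and Step~2b does not. We drop the agent
index where possible. The constants $c_1,c_2,c_3$ are absolute and are chosen
sufficiently large, in this order.

\paragraph{Step 1 (Forecast from autocovariances):}
Let $L:=\lceil c_1K^6\ell\rceil$, $Y:=\sqrt n\,(K\ell)^{c_2}$ and
$\by_t:=\col(y(t-L),\dots,y(t-1))$. For $s\le0$, set $C_s=0$ and let each agent
draw $y(s)=v(s)$ itself. For a tuple $\phi=(\Gamma_0,\dots,\Gamma_L)$ of
$p\times p$ matrices, let $M_t(\phi)$ be the symmetric block matrix, indexed by
$t-L,\dots,t-1$, with blocks $C_a\Gamma_{a-b}C_b^\T$ for $a>b$ and
$\frac12C_a(\Gamma_0+\Gamma_0^\T)C_a^\T$ on the diagonal. Let $M_t^+(\phi)$ be
the same matrix indexed by $t-L,\dots,t$, and let
$N_t(\phi):=[\Gamma_{t-s}C_s^\T]_{s=t-L}^{t-1}$. These three maps are linear in
$\phi$. Define
\begin{equation}\label{eq:plug}
\vartheta_t(\phi):=N_t(\phi)\big(I+[M_t(\phi)]_+\big)^{-1}\by_t .
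\end{equation}
At $\phi^*:=(\Sigma,A\Sigma,\dots,A^L\Sigma)$ this is the Gaussian forecast of
$\theta(t)$ from $L$ measurements. By (A1)--(A2),
\begin{equation}\label{eq:norms}
\norm{M_t}^2\le\norm{M_t^+}^2\le2(L+1)K^4,\qquad\norm{\phi^*}^2\le pK^5 .
\end{equation}
The \emph{ridge estimate} with penalty $\lambda$ from pairs $(X_j,Z_j)$ is
$(\lambda I+\sum_jX_j^\T X_j)^{-1}\sum_jX_j^\T Z_j$.

\paragraph{Step 2a (Learning from disagreement):}
Consider a group of $k\ge2$ mutual twins. Let $\by^+_{i,t}$ stack
$y_i(t-L),\dots,y_i(t)$, and let $\bar\by^+_t$ be its mean over the group. The
group computes
\begin{equation}\label{eq:Z}
Z_t:=\frac1{k-1}\sum_{i}(\by^+_{i,t}-\bar\by^+_t)(\by^+_{i,t}-\bar\by^+_t)^\T-I .
\end{equation}
Let $\hat\phi_t$ be the ridge estimate with penalty $2(L+1)K^4$ from the pairs
$(M_s^+,Z_s)$ with $s\ge1$ in $\{t-2L,t-4L,\dots\}$. Every member sets
$\hat\theta_i(t):=\vartheta_t(\hat\phi_t)$, evaluated on the group mean of the
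windows $\by_{i,t}$. This forecasts the mean parameter of the group, which is
all that enters~\eqref{eq:prob}.

\paragraph{Step 2b (Learning by replay and lifting):}
Let $q:=\lceil\sqrt{\log T/\log\Lambda}\,\rceil$. The first $L$ decisions are
arbitrary. Each agent keeps a list of pairs $(M^{(j)},Z^{(j)})$, their ridge
estimate $\hat\phi$ with penalty $\Lambda^{-2q}$, and the matrix
$V:=\Lambda^{-2q}I+\sum_jM^{(j)\T}M^{(j)}$.

At the start of a round outside a replay, the agent requests a replay if
$\norm{M_tV^{-1/2}}>1$. If any agent does so, the network repeats its last $L$
decisions $\Lambda^{2q}$ times in a row. Each requesting agent then appends
$(M_t,Z)$ to its list, where $Z+I$ is the empirical second moment of its
$\Lambda^{2q}$ replayed windows.

If there is no request, the round is \emph{regular}. With
$\tilde S:=I+[M_t(\hat\phi)]_+$, the agent expands the polynomial
\begin{equation}\label{eq:lift}
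N_t(\phi)\sum_{j=0}^{q-1}\big(I-\tilde S^{-1}(I+M_t(\phi))\big)^j\tilde S^{-1}\by_t
=:\Psi_t\,(1,\phi)^{\otimes q}
\end{equation}
to obtain the matrix $\Psi_t$. It resets $\Psi_t=0$ if $\norm{\by_t}>Y$. Its
forecast is $\hat\theta(t):=\Psi_t\hat\beta_t$, where $\hat\beta_t$ is the ridge
estimate with penalty $\Lambda^{c_3q}$ from the pairs $(C_s\Psi_s,y(s))$ of the
earlier regular rounds.

\paragraph{Step 3 (Network optimization):}
Given the forecasts, the agents run projected gradient descent from a fixed
point of $\mc X$ until they find $x(t)$ with
\begin{equation}\label{eq:vi}
\langle\nabla_xF_t(x(t),\hat\theta(t)),x-x(t)\rangle\ge-1/(mT)\qquad\text{for all }x\in\mc X .
\end{equation}
By smoothness, this takes a number of iterations polynomial in
$mKT(1+\norm{\hat\theta(t)})$, whether or not the forecast cost is convex. Each
iteration uses one network sum.

\section{Main results}\label{sec:theory}

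If \eqref{eq:vi} holds and $\theta^\circ(t)\in\Theta$, strong convexity and
completing the square give
\begin{equation}\label{eq:split}
\reg_t\le\frac K2\,\Big\lVert\frac1m\sum_{i=1}^mC_{i,t}\big(\hat\theta_i(t)-\theta_i^\circ(t)\big)\Big\rVert^2+\frac1{mT}.
\end{equation}
A forecast therefore needs to be accurate only in the directions that are about
to be measured, which is why no excitation is required. The proofs of the
results below are in Appendix~\ref{sec:supp}.

\subsection{Forecasting and regression}

The first lemma holds however the decisions are chosen. Let $\kappa:=3K^5$.

\begin{lemma}[Finite memory]\label{lem:memory}
Let (A1)--(A2) hold. Under any policy, the following hold for every agent.
\begin{enumerate}
\item Given $\mc F_{t-1}$, $y(t)$ is Gaussian with mean $C_t\theta^\circ(t)$ and
covariance between $I$ and $\kappa I$.
\item With probability $1-O(e^{-7\ell})$, all windows of $L+1$ consecutive
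measurements in rounds $1-L,\dots,T$ have norm at most $Y$, for all agents
simultaneously.
\item $\E\sum_{t\le T}\norm{C_t(\theta^\circ(t)-\vartheta_t(\phi^*))}^2\le1$.
\item For all $\phi$,
$\norm{C_t(\vartheta_t(\phi)-\vartheta_t(\phi^*))}\le(1+\kappa)\norm{M_t^+(\phi-\phi^*)}_F\norm{\by_t}$.
\end{enumerate}
\end{lemma}

The second lemma is a version of the standard potential argument for recursive
least squares \citep[see][]{Guo95}.

\begin{lemma}[Prediction error of ridge regression]\label{lem:ridge}
Let $(\mc H_j)$ be a filtration, $\beta\in\R^D$, and let
$Z_j=X_j\beta+b_j+\varepsilon_j$ be $\mc H_j$-measurable for $j\le T$. Suppose
that $X_j$ is $\mc H_{j-1}$-measurable with $\norm{X_j}^2\le\lambda$, and that,
given $\mc H_{j-1}$, $\varepsilon_j$ has mean zero and covariance at most
$\sigma^2I$. Then the ridge estimate $\hat\beta_j$ with penalty $\lambda$ from
the first $j-1$ pairs satisfies
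\[
\E\sum_j\norm{X_j(\hat\beta_j-\beta)}^2\le4\lambda\norm\beta^2+16\,\E\sum_j\norm{b_j}^2+8\sigma^2D\log(1+T).
\]
\end{lemma}

\subsection{Regret with twins}

\begin{theorem}[Polylogarithmic regret]\label{thm:twin}
Let (A1)--(A4) hold. Suppose that the agents are divided into known groups of
sizes $m_1,\dots,m_G\ge2$, and that $g_i$ and $Q_i$ are constant within each
group. Then Steps 1, 2a and 3 form an efficient algorithm, and for an absolute
constant $c$,
\begin{equation}\label{eq:twin}
\mc R_T\le\frac{n\,(K\ell)^c}{m}\sum_{h=1}^G\Big(p+\frac{p^2}{m_h}\Big).
\end{equation}
\end{theorem}

For one group, the bound is $n(K\ell)^c(p/m+p^2/m^2)$. It has no term linear in
$T$, and the algorithm always acts on its current forecast.

\subsection{Regret without twins}

Replays give open-loop data, but each replayed round may incur constant regret.
Step~2b uses them only to learn the window covariance to accuracy about
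$\Lambda^{-q}$. The series~\eqref{eq:lift} raises this error to the power $q$,
and its $\Lambda^{O(q)}$ coefficients are learned in closed loop.

\begin{theorem}[Subpolynomial regret]\label{thm:replay}
Let (A1)--(A4) hold, with $m\ge1$ and arbitrary $g_i$ and $Q_i$. Then Steps 1,
2b and 3 form an efficient algorithm, and for an absolute constant $c$,
\begin{equation}\label{eq:replay}
\mc R_T\le\Lambda^c\exp\big(c\sqrt{\log\Lambda\,\log T}\big).
\end{equation}
\end{theorem}

The matching lower bound uses the sparse noisy parity problem \citep{Ale03}.
Let $s\in\{\pm1\}^d$ be uniform. For a tuple $J$ of $q$ distinct indices, put
$\chi_s(J):=\prod_{k\le q}s_{J_k}$. A \emph{sample} is a uniform tuple $J$
together with the label $\chi_s(J)$, flipped independently with probability $\nu$.

\begin{itemize}
\item[(H)] There is $\nu\in(0,1/2)$ such that, for every sufficiently large
constant $q$, no randomized polynomial-time algorithm given
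$\lfloor d^{q/4}\rfloor$ independent samples predicts $\chi_s(J)$ on a fresh
uniform $J$ with probability $1-o(1)$ as $d\to\infty$.
\end{itemize}

Hypothesis (H) is unproved. It follows from the usual decisional form of the
assumption. Known polynomial-time algorithms need about $d^{q/2}$ samples, and
sum-of-squares lower bounds for the associated refutation problem support this
threshold \citep{KMOW17}.

\begin{theorem}[Lower bound for one agent]\label{thm:hard}
Assume (H). There are constants $c,\alpha_0>0$ such that the following holds for
every integer $\alpha\ge\alpha_0$. No efficient algorithm satisfies
\[
\mc R_T\le\exp\big(c\sqrt{\log p\,\log T}\big)=p^{c\sqrt\alpha}
\]
on all instances of (A1)--(A3) with $m=1$, $n,K\le p$, $T=p^\alpha$ and $p$
sufficiently large. This remains true when $Q_1$ is known and
$f^0_{1,t}(x)=\frac12\norm{x-\xr(t)}^2$ for a reference $\xr$ given in advance.
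\end{theorem}

The proof hides $s$ in $A$. Each sign affects the measurements so weakly that
learning it by exploration would exceed the permitted regret. Nearly optimal
decisions steer each new measurement away from the span of the earlier ones,
which suppresses all products of fewer than $q$ signs. A noisy product of $q$
signs remains, and an algorithm with low regret has to predict it. The
obstruction is computational, as the last result shows.

\begin{proposition}[Unlimited computation]\label{prop:stat}
Under (A1)--(A4), there is an algorithm, not necessarily efficient, with
$\mc R_T\le\Lambda^c$ for an absolute constant $c$.
\end{proposition}

\section{Conclusion}

For stable latent dynamics observed through gradients at the played decisions,
and under (H), the best polynomial-time regret of one agent at horizon
$p^\alpha$ is $p^{\Theta(\sqrt\alpha)}$. With a twin, the exponent no longer
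grows with $\alpha$. The lower bound concerns growing dimension and uses a
time-varying reference. The upper bounds use exact network sums, and
Theorem~\ref{thm:twin} uses exact twins. It remains open what can be achieved
with one message exchange per round, with approximate twins, or with marginally
stable dynamics.

\begin{thebibliography}{99}\small
\bibitem[Alekhnovich(2003)]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem[Brennan et~al.(2018)]{BBH18} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Casti and Zampieri(2024)]{CZ24} U.~Casti and S.~Zampieri. Stochastic models for online optimization. arXiv:2411.19056, 2024.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
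\bibitem[Combes and Thomas(1973)]{CT73} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem[Davidson and Szarek(2001)]{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Demko et~al.(1984)]{DMS84} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem[Gagrani et~al.(2021)]{GSMNO21} M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang. Thompson sampling for linear quadratic mean-field teams. \emph{CDC}, 2021.
\bibitem[Ghai et~al.(2020)]{GLSZZ20} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang. No-regret prediction in marginally stable systems. arXiv:2002.02064, 2020.
\bibitem[Guo(1995)]{Guo95} L.~Guo. Convergence and logarithm laws of self-tuning regulators. \emph{Automatica}, 31, 1995.
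\bibitem[Hazan et~al.(2015)]{HLM15} E.~Hazan, R.~Livni, and Y.~Mansour. Classification with low rank and missing data. \emph{ICML}, 2015.
\bibitem[Hwang et~al.(2026)]{HCAO26} T.~Hwang, H.~Choi, H.~Ann, and M.~Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911, 2026.
\bibitem[Kothari et~al.(2017)]{KMOW17} P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem[Lai and Wei(1987)]{LW87} T.~L. Lai and C.-Z. Wei. Asymptotically efficient self-tuning regulators. \emph{SIAM J. Control Optim.}, 25, 1987.
\bibitem[Ma and Wu(2015)]{MW15} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Rudelson and Vershynin(2013)]{RV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
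\bibitem[Sattar et~al.(2026)]{SJSAFD26} Y.~Sattar, Y.~Jedra, R.~Str\"asser, F.~Allg\"ower, M.~Fazel, and S.~Dean. Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338, 2026.
\bibitem[Strehl and Littman(2007)]{SL07} A.~L. Strehl and M.~L. Littman. Online linear regression and its application to model-based reinforcement learning. \emph{NIPS}, 2007.
\bibitem[Tripathi and Raissi(2026)]{TR26} S.~Tripathi and M.~Raissi. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953, 2026.
\bibitem[Tripathi et~al.(2025)]{TAP25} S.~Tripathi, A.~A. Al~Makdah, and F.~Pasqualetti. Online optimization with unknown time-varying parameters. arXiv:2503.14898, 2025.
\bibitem[Tripathi et~al.(2026)]{TPR26} S.~Tripathi, F.~Pasqualetti, and M.~Raissi. Online optimization with unknown time-varying parameters using noisy gradient measurements. arXiv:2605.22251, 2026.
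\bibitem[Tsiamis and Pappas(2020)]{TP20} A.~Tsiamis and G.~J. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.
\end{thebibliography}

\appendix
\section{Supplementary material}\label{sec:supp}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Constants in $O(\cdot)$ are absolute. We use two facts throughout.

First, decisions are functions of past data and independent randomness, so the
policy cancels from Bayes' formula. Conditional laws given $\mc F_{t-1}$ are
therefore given by the Gaussian formulas for fixed measurement matrices,
evaluated at the realized matrices. In particular, independent systems that are
measured separately remain conditionally independent.

Second, call an event \emph{rare} if its probability is $O(e^{-7\ell})$. Each
coordinate of $\theta^\circ(t)$ is a conditional expectation of a centered
Gaussian of variance at most $K$. By Jensen's inequality it obeys the same
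Chernoff bound, so $\{\theta^\circ(t)\notin\Theta\}$ is rare. By (A1),
\begin{equation}\label{eq:crude}
\reg_t\le K^2\Big(1+\frac1m\sum_i\norm{\theta_i^\circ(t)}\Big),\qquad(\E\,\reg_t^2)^{1/2}\le2K^3\sqrt p .
\end{equation}
By the Cauchy--Schwarz inequality, discarding a rare event in each round changes
$\mc R_T$ by $O(1/m)$.

\paragraph{Proof of Lemma~\ref{lem:memory}:}
Let $\lambda_0:=1-1/K$, and let $S$ be the covariance of
$y:=\col(y(1),\dots,y(t))$ computed with the realized matrices held fixed.

\emph{(i) Covariance:} The blocks of $S-I$ have norm at most
$K^4\lambda_0^{|a-b|}$. Summing along a block row gives
$I\preceq S\preceq\kappa I$. The conditional covariance of $y(t)$ is a Schur
complement of $S$ and obeys the same bounds.

\emph{(ii) Size of the measurements:} Let $S=UU^\T$ be the Cholesky
factorization. The blocks $\varepsilon_s$ of $U^{-1}y$ are the normalized
innovations, which are independent and standard Gaussian. We have $U=SU^{-\T}$,
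where $U^{-\T}$ is upper triangular with norm at most $1$. Hence
$\norm{U_{ts}}\le\sum_{b\le s}\norm{S_{tb}}\le\kappa\lambda_0^{t-s}$ and
$\norm{y(t)}\le\kappa K\max_s\norm{\varepsilon_s}$. Outside a rare event, all
innovations and all the draws for $s\le0$ have norm at most
$\sqrt n+O(\sqrt\ell)$. This proves the second claim. We also have
$\E\norm y^2\le\kappa nT$.

\emph{(iii) Truncation:} Write $S_<$ for the block of $S$ with indices below
$t$. Then $C_t\theta^\circ(t)=Gy_{<t}$ with $G:=S_{t,<}S_<^{-1}$. Following
\citet{CT73}, let $\delta_0:=1/(16K^6)$ and let $E$ be block diagonal with blocks
$e^{\delta_0(t-s)}I$. Since $\lambda_0e^{\delta_0}\le1-1/(2K)$,
\[
\norm{E^{-1}S_<E-S_<}\le2K^4\sum_{j\ge0}(e^{\delta_0j}-1)\lambda_0^j\le8\delta_0K^6=\tfrac12,
\qquad\norm{S_{t,<}E}\le2K^5 .
\]
Thus $\norm{GE}\le4K^5$. Split the indices into the last $L$, denoted $W$, and
the older ones, denoted $O$. Then $\norm{G_O}\le4K^5e^{-\delta_0L}$. The columns
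$W$ of the identity $GS_<=S_{t,<}$ give
\[
S_{t,W}S_{WW}^{-1}=G_W+G_OS_{OW}S_{WW}^{-1}.
\]
The left side maps $y_W$ to $C_t\vartheta_t(\phi^*)$. The truncation error is
therefore at most $4(1+\kappa)K^5e^{-\delta_0L}\norm{y}$, and the third claim
follows for large $c_1$.

\emph{(iv) Sensitivity:} Put $S^*:=I+M_t(\phi^*)$ and
$\tilde S:=I+[M_t(\phi)]_+$. Then
\[
C_t(\vartheta_t(\phi)-\vartheta_t(\phi^*))
=\big(C_tN_t(\phi-\phi^*)+C_tN_t(\phi^*)(S^*)^{-1}(S^*-\tilde S)\big)\tilde S^{-1}\by_t .
\]
Here $C_tN_t$ is a submatrix of $M_t^+$ and $\norm{C_tN_t(\phi^*)}\le\kappa$.
Projection onto the positive semidefinite cone is nonexpansive, so
\begin{equation}\label{eq:clip}
\norm{S^*-\tilde S}_F\le\norm{M_t(\phi-\phi^*)}_F .
\end{equation}
This proves the last claim.\qed

\paragraph{Proof of Lemma~\ref{lem:ridge}:}
Put $V_j:=\lambda I+\sum_{l<j}X_l^\T X_l$ and
$U_j:=(\hat\beta_j-\beta)^\T V_j(\hat\beta_j-\beta)$. Let
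$e_j:=X_j(\hat\beta_j-\beta)$, $\xi_j:=b_j+\varepsilon_j$ and
$W_j:=(I+X_jV_j^{-1}X_j^\T)^{-1}$, so that $\frac12I\preceq W_j\preceq I$.
The ridge objective at $\beta$ exceeds its minimum by $U_j$. The $j$-th pair
raises the former by $\norm{\xi_j}^2$ and the latter by
$(\xi_j-e_j)^\T W_j(\xi_j-e_j)$. Hence
\begin{align*}
U_{j+1}-U_j&=\xi_j^\T(I-W_j)\xi_j+2\xi_j^\T W_je_j-e_j^\T W_je_j\\
&\le4\norm{b_j}^2+2\varepsilon_j^\T(I-W_j)\varepsilon_j+2\varepsilon_j^\T W_je_j-\tfrac14\norm{e_j}^2 .
\end{align*}
Take expectations and sum. The term linear in $\varepsilon_j$ vanishes,
$U_1=\lambda\norm\beta^2$, and
$\tr(I-W_j)\le\log\det W_j^{-1}=\log\det V_{j+1}-\log\det V_j$. These
differences sum to at most $D\log(1+T)$.\qed

\paragraph{Proof of Theorem~\ref{thm:twin}:}
Fix a group of size $k$.

\emph{(i) Mean and disagreement:} Apply to the agent index of this group an
orthogonal matrix with first row $(1,\dots,1)/\sqrt k$. The transformed
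processes $(\theta^{(j)},v^{(j)})$, $j\le k$, are again independent copies of the
same Gaussian model. Since the group shares $C_t$, we have
$y^{(j)}(t)=C_t\theta^{(j)}(t)+v^{(j)}(t)$. The group mean is $y^{(1)}/\sqrt k$,
and
\[
Z_t+I=\frac1{k-1}\sum_{j\ge2}\by_t^{(j)+}\big(\by_t^{(j)+}\big)^\T .
\]
Let $\mc G_s$ be generated by the entire latent and noise processes of the other
groups, the entire process $j=1$, and the processes $j\ge2$ up to time $s$. The
decision $x(t)$ uses the processes $j\ge2$ only through earlier decisions and
through $Z_s$ with $s\le t-2L$. By induction, $x(t)$ and $M_t^+$ are
$\mc G_{t-2L}$-measurable.

\emph{(ii) Regression model:} Let $O_t:=\col(C_sA^{s-t+2L})_{s=t-L}^t$, so that
$\norm{O_t}\le K^3e^{-L/K}$. For $j\ge2$, write
$\by_t^{(j)+}=\mu_j+\tilde y_j$ with $\mu_j:=O_t\theta^{(j)}(t-2L)$. Given
$\mc G_{t-2L}$, the $\tilde y_j$ are independent and centered Gaussian, with
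covariance $S':=I+M_t^+(\phi^*)-O_t\Sigma O_t^\T\preceq\kappa I$. Therefore
$Z_t=M_t^+(\phi^*)+b_t+\varepsilon_t$, where
\[
\varepsilon_t:=\frac1{k-1}\sum_{j\ge2}\tilde y_j\tilde y_j^\T-S',\qquad
b_t:=\frac1{k-1}\sum_{j\ge2}\big(\mu_j\mu_j^\T+\mu_j\tilde y_j^\T+\tilde y_j\mu_j^\T\big)-O_t\Sigma O_t^\T .
\]
The noise $\varepsilon_t$ is conditionally centered, with covariance at most
$\frac{2\kappa^2}{k-1}I$. Every term of $b_t$ contains $O_t$, so
$\E\norm{b_t}_F^2\le1/T$ for large $c_1$. Apply Lemma~\ref{lem:ridge} to each of
the $2L$ residue classes of $t$, with the filtration $\mc G$ and $D=(L+1)p^2$.
With~\eqref{eq:norms} this gives
\begin{equation}\label{eq:phierr}
\E\sum_{t\le T}\norm{M_t^+(\hat\phi_t-\phi^*)}_F^2\le(K\ell)^{O(1)}\big(p+p^2/k\big).
\end{equation}

\emph{(iii) Conclusion:} For group $h$, let
$e_{h,t}:=C_t(\vartheta_t(\hat\phi_t)-\theta^\circ(t))$, computed for its process
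$j=1$. The vector in~\eqref{eq:split} equals
$\sum_h(m_h/m)\,e_{h,t}/\sqrt{m_h}$. By convexity, its squared norm is at most
$\frac1m\sum_h\norm{e_{h,t}}^2$. Lemma~\ref{lem:memory} applies to the
transformed network. Outside a rare event, its last three claims
and~\eqref{eq:phierr} bound the expected sum of $\norm{e_{h,t}}^2$ by
$n(K\ell)^{O(1)}(p+p^2/m_h)$, which proves~\eqref{eq:twin}. All matrices have
polynomial size and the forecasts have polynomially bounded moments, so the
algorithm is efficient.\qed

\paragraph{Proof of Theorem~\ref{thm:replay}:}
The choice of $q$ gives $\Lambda^{q^2}\ge T$ and
$\Lambda^q\le\Lambda\exp\sqrt{\log\Lambda\log T}\le\Lambda\max\{\Lambda,T\}$. It
suffices to prove $\mc R_T\le\Lambda^{O(q)}$. Efficiency follows as in the
previous proof, because $\Lambda^{O(q)}$ is polynomial.

\emph{(i) Number of replays:} Each pair appended by an agent at least doubles
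$\det V$. If it appends $j\le T$ pairs, then by~\eqref{eq:norms},
\[
2^j\le\big(1+2T(L+1)K^4\Lambda^{2q}\big)^{(L+1)p^2},
\]
so $j\le\Lambda^{O(1)}$. At most $\Lambda^{O(q)}$ rounds are therefore not
regular. By~\eqref{eq:crude} and $\E\max_{t,i}\norm{\theta_i^\circ(t)}\le\Lambda^{O(1)}$,
they contribute $\Lambda^{O(q)}$ to the regret.

\emph{(ii) Accuracy of a replay:} Suppose that a replay starts in round $t$, and
put $N:=\Lambda^{2q}$. Draw an independent $\theta'(t)\sim\mc N(0,\Sigma)$ and
propagate it with the true process noise. Let $y$ stack the replayed
measurements, and let $y'$ stack those obtained from $\theta'$ with the same
measurement noise. Given $\mc F_{t-1}$, the vector $y'$ is centered Gaussian with
covariance at most $\kappa I$, and each of its $N$ windows has covariance
$I+M_t(\phi^*)$.

An entry of their empirical second moment is $y'^\T\Pi y'/N$, with
$\norm\Pi\le1$ and $\norm\Pi_F^2=N$. By the Hanson--Wright inequality
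\citep{RV13}, it deviates from its mean by $O(\kappa(\sqrt{u/N}+u/N))$ with
probability at least $1-2e^{-u}$. Take $u$ to be a large multiple of $\ell$.
Outside a rare event we also have
\[
\norm{y-y'}\le K^3\norm{\theta(t)-\theta'(t)}\le\Lambda^{O(1)},\qquad\norm{y'}\le\Lambda^{O(1)}\sqrt N .
\]
The two empirical second moments differ by at most
$\norm{y-y'}(\norm y+\norm{y'})/N$. Hence, outside one rare event,
$\norm{Z^{(j)}-M^{(j)}(\phi^*)}_F\le\Lambda^{O(1)-q}$ for all stored pairs.

\emph{(iii) Series remainder:} In a regular round $\norm{M_tV^{-1/2}}\le1$, so
outside that event
\[
\norm{M_t(\hat\phi-\phi^*)}_F\le\norm{V^{1/2}(\hat\phi-\phi^*)}
\le\Lambda^{-q}\norm{\phi^*}+\Big(\sum_j\norm{Z^{(j)}-M^{(j)}(\phi^*)}_F^2\Big)^{1/2}\le\Lambda^{O(1)-q}.
\]
Let $\beta:=(1,\phi^*)^{\otimes q}$ and $S^*:=I+M_t(\phi^*)$. If
$\norm{\by_t}\le Y$, summing the geometric series in~\eqref{eq:lift} gives
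\[
\vartheta_t(\phi^*)-\Psi_t\beta=N_t(\phi^*)\big(\tilde S^{-1}(\tilde S-S^*)\big)^q(S^*)^{-1}\by_t .
\]
By~\eqref{eq:clip}, its norm is at most $\Lambda^{O(q)-q^2}\le\Lambda^{O(q)}/T$.

\emph{(iv) Conclusion:} In regular rounds write
$y(t)=C_t\Psi_t\beta+b_t+\varepsilon_t$, with
$\varepsilon_t:=y(t)-C_t\theta^\circ(t)$. In other rounds set the regressor, the
response, $b_t$ and $\varepsilon_t$ to zero. Each term of~\eqref{eq:lift} is a
product of at most $q$ affine functions of $\phi$. Their coefficients have norm
$\Lambda^{O(1)}$, because $\norm{\tilde S^{-1}}\le1$. Thus $\norm{C_t\Psi_t}$,
$\norm\beta$ and the dimension of $\beta$ are always at most $\Lambda^{O(q)}$.

On the rare events use $\norm{b_t}\le\norm{C_t\theta^\circ(t)}+\Lambda^{O(q)}$,
and outside them use (iii) and Lemma~\ref{lem:memory}. This gives
$\E\sum_t\norm{b_t}^2\le\Lambda^{O(q)}$. Since
$C_t(\hat\theta(t)-\theta^\circ(t))=C_t\Psi_t(\hat\beta_t-\beta)-b_t$,
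Lemma~\ref{lem:ridge} and~\eqref{eq:split} bound the regret of the regular rounds
by $\Lambda^{O(q)}$.\qed

\paragraph{Proof of Theorem~\ref{thm:hard}:}
Fix a large constant $q$, let $d\to\infty$, and put
\[
\nb:=\lfloor d^{q/4}\rfloor,\qquad\epsilon:=1/\nb,\qquad\rho:=\epsilon^5,\qquad r:=\lceil\log^2d\rceil .
\]
All estimates hold once $d$ is large in terms of $q$. The exponent in $d^{O(1)}$
never depends on $q$, so $\epsilon d^{O(1)}=o(1)$ for large $q$. We write $\negl$
for a quantity of norm $d^{-\omega(1)}$. We show that an efficient algorithm with
regret at most $d^{q/8}$ on the following instances contradicts (H).

\emph{(i) The instance:} In every round a new \emph{episode} starts. It passes
through the following \emph{stages}, one per round:
\[
(1,0),\dots,(1,r),\quad(2,0),\dots,(2,r),\quad\dots,\quad(q-1,0),\dots,(q-1,r),\quad(q,0),\quad(q+1,0).
\]
Call $(k,j)$ with $j\ge1$ a \emph{relay} stage, and $(k+1,0)$ with $1\le k\le q$
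a \emph{link} stage. An episode has its own standard Gaussian vector $\omega$.
It consists of a vector $\eta_{k,j}\in\R^d$ for each stage except the last, and a
matrix $H_{ab}\in\R^{d\times d}$ for each relay stage $a$ and later link stage
$b$. Set $\eta_{q+1,0}:=0$, $\xi_k:=\eta_{k,0}$ for $k<q$, and $\xi_q:=\eta_{1,0}$.

The decision has one block $x^a$ for each stage, restricted to the ball of radius
$d$. The term $g(x)^\T\theta$ is the sum of the following stage costs, each
evaluated on the episode that currently occupies the stage:
\begin{equation}\label{eq:stage}
\begin{array}{lll}
\text{stage }(1,0):&x^a=u,&u^\T\eta_{1,0};\\[3pt]
\text{relay }a=(k,j):&x^a=(u,(z_b)_b),&u^\T(\eta_{k,j}+\eta_{k,j-1})+\epsilon\sum_bz_b^\T H_{ab}u;\\[3pt]
\text{link }b=(k+1,0):&x^b=(u,D,\sigma),&u^\T\eta_{k+1,0}+\langle D,\sum_aH_{ab}\rangle
+\rho\,u^\T e^{-D^\T D/\epsilon^2}\sum_{l=1}^d\sigma_l\,(s_l\xi_k).
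\end{array}
\end{equation}
Here $u,z_b,\sigma\in\R^d$ and $D\in\R^{d\times d}$. The relay stages make the
optimal decisions reveal the earlier measurements, and the matrices $H_{ab}$
carry their span to the link stages.

The parameter $\theta$ also has one block per stage. The process noise fills the
first block with a fresh $\omega$. The matrix $A$ moves each block to the next
stage, and in the first move it appends the products $s_l\xi_k$. Thus $A$ is
nilpotent, and $g$ and $Q$ do not depend on $s$. Each episode is assigned a tuple
$J$. The reference $\xr(t)$ is zero, except that its $\sigma$-component at link
$(k+1,0)$ is the coordinate vector $e_{J_k}$ for the episode in that stage.

The measurement at stage $a$ has the form $y^a=B^a(x^a)\omega+v^a$. The first two
derivatives of $e^{-D^\T D/\epsilon^2}$ on the ball are at most
$\epsilon^{-4}d^{O(1)}$, by Duhamel's formula. Since $\rho=\epsilon^5$,
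\begin{equation}\label{eq:B}
B^a(x)=B_0^a+B_1^a(x),\qquad\norm{B_0^a}\le d^{O(1)},\qquad
\norm{B_1^a(x)}+\mathrm{Lip}(B_1^a)\le\epsilon d^{O(1)},
\end{equation}
where $B_0^a$ comes from the terms of~\eqref{eq:stage} that are linear in $x$ and
does not depend on $s$. The same bounds hold for $C(x)$. For
$\norm\theta\le d^{O(1)}$, the Hessian of $F_t$ is therefore $I+o(1)$. It follows
that (A1)--(A3) hold at any polynomial horizon, with $n,K\le p:=d^{c_0}$ for an
absolute integer $c_0$, after padding $\theta$ with zeros.

\emph{(ii) Typical data:} Write $y_{k,j}$ for the $u$-component of the
measurement at stage $(k,j)$, and $y'_{ab}$ for the $z_b$-component at stage $a$.
Call the data of an episode \emph{typical} so far if all measurements have norm
at most $d^3$, and the matrix whose columns are the observed $y_{k,j}$ and
$y'_{ab}$ has all singular values in $[\sqrt d/2,3\sqrt d]$.

With $B_1$ removed, this matrix has $O(q^2r)$ columns and independent Gaussian
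rows with a common covariance between $I$ and $5I$. A standard Gaussian
$d\times j$ matrix has its singular values in $\sqrt d\pm(\sqrt j+u)$ with
probability at least $1-2e^{-u^2/2}$ \citep{DS01}. Restoring $B_1$ changes the
data by at most $\epsilon d^{O(1)}\norm\omega$. Hence, under any policy,
polynomially many episodes are all typical with probability $1-\negl$. In
(iii)--(v) we assume that the data preceding the stage in question are typical.

\emph{(iii) A scalar model:} Consider independent standard Gaussian scalars
$\eta_{k,j}$, observed in the order of the stages, with unit noise, through
\[
\eta_{1,0},\qquad\eta_{k,j}+\eta_{k,j-1}\quad(j\ge1),\qquad\eta_{k+1,0}+\rho s_{J_k}\xi_k .
\]
We need three facts about the law of $\xi_k$ given the data before link $(k+1,0)$.

First, its variance $\tau_k\le1$ does not depend on $s$. Indeed, multiplying all
variables with first index $k$ by $s_{J_1}\cdots s_{J_{k-1}}$ removes the signs
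from all stages but the last.

Second, the coefficient of each $y_{l,r}$ in its mean is $\negl$. The observation
matrix $B$ of the earlier stages has entries of size at most $1$, with at most
two nonzero entries per row and three per column. So $\Omega:=I+B^\T B$ lies
between $I$ and $7I$. As in \citet{DMS84}, the series
$\Omega^{-1}=\frac17\sum_i(I-\Omega/7)^i$ bounds an entry of $\Omega^{-1}$ by
$(6/7)^{\mathrm{dist}}$, where the distance is taken in the graph of $\Omega$.
The posterior mean is $\Omega^{-1}B^\T y$, and the two variables observed by
$y_{l,r}$ are at distance at least $r-1$ from $\xi_k$.

Third, the coefficient of $y_{q,0}$ in the conditional mean of
$\rho s_{J_q}\xi_q$ is $\chi_s(J)\gamma$, where $\gamma$ does not depend on $s$
and
\begin{equation}\label{eq:gamma}
(\rho/4)^q\le|\gamma|\le\rho^q .
\end{equation}
To see this, let $\varsigma_k$, for $k<q$, be the covariance of $\xi_1$ and
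$\xi_k$ given the data through stage $(k,r)$. The relay observations
$(k,1),\dots,(k,r)$ add a precision $\iota\in[0,1]$ to $\xi_k$, so
$\varsigma_1=1/(2+\iota)$. For $2\le k<q$, the pair $(\xi_{k-1},\xi_k)$ has
posterior precision
\[
\begin{bmatrix}1/\tau_{k-1}+\rho^2&\rho s_{J_{k-1}}\\ \rho s_{J_{k-1}}&2+\iota\end{bmatrix}.
\]
Given the data through stage $(k-1,r)$, $\xi_1$ equals
$(\varsigma_{k-1}/\tau_{k-1})\xi_{k-1}$ plus a term independent of $\xi_{k-1}$
and of all later variables. Therefore
\[
\varsigma_k=\frac{-\rho s_{J_{k-1}}\varsigma_{k-1}}{2+\iota+\rho^2(1+\iota)\tau_{k-1}},
\]
and the denominator lies in $[2,4]$. The required coefficient is
$\rho^2s_{J_q}s_{J_{q-1}}\varsigma_{q-1}/(2+\rho^2\tau_{q-1})$, which
proves~\eqref{eq:gamma}.

\emph{(iv) Ideal decisions and their measurement law:} We define decisions
$\bar x^a$ from the earlier data of the episode, without using $s$. For $k<q$,
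let $\mc S_k:=\mathrm{span}\{y_{l,j}:l\le k,\ j<r\}$ and let $P_k$ project onto
$\mc S_k^\perp$. Put $P_q:=P_{q-1}$. Define $\mu_{k,0}:=0$, $S_{1,0}:=2I$,
$S_{k+1,0}:=2I+\rho^2\tau_kP_k$ for $k<q$, and
\begin{equation}\label{eq:rec}
\mu_{k,j+1}:=S_{k,j}^{-1}(y_{k,j}-\mu_{k,j}),\qquad S_{k,j+1}:=3I-S_{k,j}^{-1}.
\end{equation}
The ideal decision has $\bar u=-\mu_{k,j}$ at stage $(k,j)$ and $\bar z_b=0$. At
link $b=(k+1,0)$ it has
\[
\bar\sigma=e_{J_k},\qquad\bar D=-\sum_a\frac{\epsilon\,y'_{ab}\bar u_a^\T}{1+\epsilon^2\norm{\bar u_a}^2},
\]
where $\bar u_a$ is the ideal $u$ at relay $a$. Since $S_{k,j}\succeq2I$, we have
$\norm{\mu_{k,j}}\le3\sqrt d$, so $\norm{\bar x^a}\le d/2$.

We claim that $e^{-\bar D^\T\bar D/\epsilon^2}=P_k+\negl$. The case $k=q$ is the
same as $k=q-1$, so let $k<q$. Let $U$ have as columns the $kr$ vectors
$\mu_{l,j}$ with $l\le k$ and $j\ge1$. By induction, $S_{l,j}$ is $\pi_jI$ plus a
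multiple of $P_{l-1}$ of size at most $\rho^2$, absent for $l=1$, where
$\pi_j\in[2,3]$. This matrix preserves $\mc S_l$, so the columns of $U$ lie in
$\mc S_k$. The identity $y_{l,j}=S_{l,j}\mu_{l,j+1}+\mu_{l,j}$ shows that the
matrix of the $kr$ vectors spanning $\mc S_k$ equals $UR+o(1)$, where $R$ is
square and bidiagonal with $\norm R\le4$. By typicality,
$\sigma_{\min}(U)\ge\sqrt d/9$, and so the columns of $U$ span $\mc S_k$. The
matrix with columns $y'_{ab}$ has smallest singular value at least $\sqrt d/2$.
Thus $\bar D^\T\bar D/\epsilon^2$ has kernel $\mc S_k^\perp$, and its other
eigenvalues are at least a constant times $d^2$. The claim follows.

Let $\bar B^a$ be $B^a(\bar x^a)$ with this exponential replaced by $P_k$. We
compute the Gaussian predictive law of $y^a$ for the matrices $\bar B$. Because
$\bar z_b=0$, and $\bar u=0$ at links, the $u$-components involve only the
$\eta$'s and the other components involve only the $H$'s. The law of the latter
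does not depend on $s$. The $z$- and $\sigma$-components have mean zero. The
$D$-component has mean $-\bar D$, since $H_{ab}$ has previously been observed
only through $y'_{ab}$, whose signal is $\epsilon H_{ab}\bar u_a$.

At link $(k+1,0)$, the signal of the $u$-component is
$\eta_{k+1,0}+\rho s_{J_k}P_k\xi_k$. All earlier projections act as the identity
on the range of $P_k$ and preserve its complement. On that range, the model is
thus a product of copies of the scalar model. The earlier data vanish there,
except for the $y_{l,r}$ and, when $k=q$, for $y_{q,0}$. By (iii), for $k<q$ the
predictive law is $\mc N(\negl,S_{k+1,0})$. For $k=q$ it is
$\mc N(h+\negl,\,I+\rho^2\tau_qP_q)$, where
\begin{equation}\label{eq:h}
h:=\chi_s(J)\,\gamma P_qy_{q,0},\qquad\tfrac12\sqrt d\,|\gamma|\le\norm h\le\bar h:=3\sqrt d\,|\gamma| .
\end{equation}
The bounds on $\norm h$ follow from typicality. Finally, $\eta_{k,j}$ is
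independent of the data before stage $(k,j)$ and has covariance $I$ with
$y_{k,j}$. At relay stages, the predictive mean and covariance therefore
obey~\eqref{eq:rec}, and equal $\mu_{k,j}+\negl$ and $S_{k,j}$.

Let $h^a$ be $h$ in the $u$-component of the last stage and zero elsewhere. Up to
$\negl$ in the mean, the predictive law for $\bar B$ is the \emph{ideal law}
\begin{equation}\label{eq:ideal}
\mc N\big(\xr^a-\bar x^a+h^a,\ \bar S^a\big),
\end{equation}
where $\bar S^a\succeq I$ and $\bar x^a$ are computable without $s$.

\emph{(v) Low regret keeps the process near the ideal one:} Within an episode,
let $\Delta$ and $\delta$ be the maxima of $\norm{x^a-\bar x^a}$ and
$\norm{x^a-x^{\circ a}}$ over the stages so far. If $B$ and $y$ stack the earlier
stages, put $\hat\omega:=(I+B^\T B)^{-1}B^\T y$. The true predictive mean and
covariance are
\[
B^a(x^a)\hat\omega\qquad\text{and}\qquad I+B^a(x^a)(I+B^\T B)^{-1}B^a(x^a)^\T .
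\]
On typical data, these are $d^{O(1)}$-Lipschitz in the measurement matrices.
By~\eqref{eq:B} and (iv), they differ from the parameters of~\eqref{eq:ideal} by
at most
\begin{equation}\label{eq:close}
\epsilon d^{O(1)}\Delta+\negl .
\end{equation}
The cost is separable over stages, so $x^{\circ a}$ is the projection of
$\xr^a-B^a(x^{\circ a})\hat\omega$ onto its ball. The point $\bar x^a-h^a$ lies
in that ball. Applying~\eqref{eq:close} with $x^{\circ a}$ in place of $x^a$
gives
\[
\norm{x^a-\bar x^a+h^a}\le\delta+\epsilon d^{O(1)}(\Delta+\delta)+\negl .
\]
Take the maximum over stages and use $\epsilon d^{O(1)}=o(1)$ and
$\negl=o(|\gamma|)$. We obtain
\begin{equation}\label{eq:track}
\Delta\le3\delta+3\bar h,\qquad\text{and}\qquad\norm{u+h}\le3\delta+|\gamma|\ \text{ at the last stage}.
\end{equation}

Now use $\nb$ consecutive blocks of $\nep:=\lceil(d\bar h)^{-2}\rceil$ episodes,
starting in round $1$. The episodes of a block share one tuple, and all other
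episodes have arbitrary tuples. We stop when the last block is complete.
By~\eqref{eq:gamma}, this takes at most $d^{3q^2}$ rounds. Strong convexity and
the assumed regret bound give
\begin{equation}\label{eq:dev}
\E\sum_{\text{episodes}}\delta^2\le\E\sum_t\norm{x(t)-x^\circ(t)}^2\le2K\mc R_T+1\le d^{q/8+O(1)} .
\end{equation}

Define a simulated process that runs the same algorithm but draws each
measurement from~\eqref{eq:ideal}. For the at most $d$ episodes already under way
in round $1$, it uses the predictive law of the constant matrices $B_0$, whose
parameters are within $\epsilon d^{O(1)}$ of the true ones. Stop both processes
at the first atypical measurement. For $S,S'\succeq I$,
\[
\mathrm{KL}\big(\mc N(\mu,S)\,\Vert\,\mc N(\mu',S')\big)\le\tfrac12\norm{\mu-\mu'}^2+\tfrac12\norm{S-S'}_F^2 .
\]
Different episodes are conditionally independent. By the chain rule,
\eqref{eq:close}--\eqref{eq:dev} and $\nep\bar h^2\le1$,
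\[
\mathrm{KL}(\text{true}\,\Vert\,\text{simulated})\le\epsilon^2d^{O(1)}\big(d^{q/8}+\nb\big)+\negl=o(1).
\]
The expectation in the chain rule is under the true process, where the regret
bound holds. By Pinsker's inequality and (ii), the two processes are within
$o(1)$ in total variation, uniformly in $s$ and the tuples, and are stopped early
with probability $o(1)$.

\emph{(vi) Simulation from noisy parities:} The simulated process uses $s$ only
through the factor $\chi:=\chi_s(J)$ in~\eqref{eq:h}. Put
$e:=\gamma P_qy_{q,0}/\bar h$, so that $\norm e\le1$. Given
$\zeta\sim\mc N(\chi\bar h,1)$, the last $u$-component of an episode can be drawn
as $\zeta e$ plus an independent $\mc N(0,I+\rho^2\tau_qP_q-ee^\T)$ vector.

The $\nep$ variables $\zeta$ of a block can be drawn from their normalized sum
$\bar\zeta\sim\mc N(\chi b_0,1)$, where $b_0:=\bar h\sqrt{\nep}\le2/d$, because
their conditional law given the sum does not depend on $\chi$. The law of
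$|\bar\zeta|$ does not depend on $\chi$ either, and given $|\bar\zeta|$ the sign
of $\bar\zeta$ has mean $\chi\tanh(b_0|\bar\zeta|)$. We draw $|\bar\zeta|$ and
use the noisy label of $J$ as the sign with probability
$\min\{1,\tanh(b_0|\bar\zeta|)/(1-2\nu)\}$. Otherwise we use a uniform sign. This
produces $\bar\zeta$ up to $\negl$ in total variation. One sample thus suffices
to simulate one block.

\emph{(vii) Conclusion:} Given $\nb-1$ samples and a fresh tuple $J$, assign $J$
to a uniformly random block and the samples to the others. For the block of $J$,
draw $\bar\zeta\sim\mc N(0,1)$, which costs at most $b_0=o(1)$ in total
variation. Run the simulation, choose a uniformly random episode of that block,
and output $-\mathrm{sign}\langle u,\gamma P_qy_{q,0}\rangle$, where $u$ is the
decision at its last stage.

The tuples are independent and uniform, so under the true process the chosen
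episode is uniform among all $\nb\nep$ episodes and independent of the run. The
output can differ from $\chi_s(J)$ only if $\langle u,h\rangle\ge0$. In that case
$\norm{u+h}\ge\norm h$, and \eqref{eq:h} and~\eqref{eq:track} force
$\delta\ge|\gamma|$. Since $\nep\gamma^2\ge1/(9d^3)$, Markov's inequality
and~\eqref{eq:dev} bound the error probability by
\[
\frac{d^{q/8+O(1)}}{\nb\nep\gamma^2}+o(1)\le d^{-q/8+O(1)}+o(1)=o(1).
\]
The reduction runs in polynomial time if we halt the algorithm after $d$ times
its expected running-time bound, which adds $o(1)$ to the error. This
contradicts~(H).

Finally, given a large $\alpha$, take $q:=\lfloor\sqrt{\alpha/3}\rfloor$ and
$c:=1/(16c_0)$. Then $T=p^\alpha\ge d^{3q^2}$ and
$p^{c\sqrt\alpha}\le d^{q/8}$, as required.\qed

\paragraph{Proof of Proposition~\ref{prop:stat}:}
Let $\Phi$ be a $1/T$-net of the ball $\norm\phi^2\le pK^5$, with
$\log|\Phi|\le\Lambda^{O(1)}$. Each agent forecasts with the exponentially
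weighted average of the vectors $\vartheta_t(\phi)$, $\phi\in\Phi$, for the loss
$\norm{y(t)-C_t\vartheta}^2$. This average does not depend on $C_t$, so Step~3
can be applied to it.

Outside the rare event of Lemma~\ref{lem:memory}, all residuals have norm at most
a known $R\le\Lambda^{O(1)}$. On this range the loss is $1/(2R^2)$-exp-concave.
With that learning rate, the cumulative loss exceeds that of any $\phi\in\Phi$ by
at most $2R^2\log|\Phi|$ \citep[Section~3.3]{CBL06}. The rare event adds
$\Lambda^{O(1)}$ in expectation, by the Cauchy--Schwarz inequality.

For any $\mc F_{t-1}$-measurable $\vartheta$, the expected loss is
$\E\norm{C_t(\vartheta-\theta^\circ(t))}^2$ plus a term that does not depend on
$\vartheta$. Compare with the net point nearest to $\phi^*$ and use the last two
claims of Lemma~\ref{lem:memory}. This gives
$\E\sum_t\norm{C_t(\hat\theta(t)-\theta^\circ(t))}^2\le\Lambda^{O(1)}$ for every
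agent, and~\eqref{eq:split} completes the proof.\qed

\end{document}
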